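# The Resolution of Duration Constraints in Edit State Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained state machines extend pair-Hidden Markov Models (pair-HMM) with tests that drive the transitions. In the application for which they were introduced, the tests ask whether the current state has been occupied $k$ times, for $k=1,\dots,K$, and the learned probabilities are read as a law on the lengths of binding sites. How much of this law can be seen in pairs of strings? We show that locating it to within $h$ steps takes $\exp(\Theta(K/h^2))$ pairs, for $h$ up to nearly $\sqrt K$. The cause is that a deletion followed by an insertion counts as two operations but looks like one substitution. If the tests count input letters instead, polynomially many pairs suffice. The same effect makes the machine compressible. At inverse polynomial accuracy, an ordinary pair-HMM needs $\Theta(K)$ states in the worst case to replace the constraint, while a pair-HMM with complex transition weights needs $\Theta(\sqrt{K\log K})$. This gives an approximate forward algorithm whose cost is sublinear in $K$.

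## 1 Introduction

A stochastic edit model defines the probability $p(Y|X)$ of rewriting a string $X$ into a string $Y$, and can be learned from unaligned pairs [12, 16]. Boyer et al. [4] added background knowledge to such models through *constrained state machines* (CSM). To search for transcription factor binding sites, they use two states and $K=30$ tests on the time spent in the current state. They learn a leaving probability for each test and draw biological conclusions from the resulting curves. This presupposes that the curves can be recovered from the data.

Explicit durations are well studied for a single sequence. In a hidden semi-Markov model, every step of the clock emits one observation. Durations can then be handled by giving each state $K$ copies [10], by penalized likelihood [14], or by spectral methods [11]. For pairs, generalized pair-HMMs [13] attach laws to the lengths of the emitted segments, and estimation without alignments is studied in [2]. The clock of [4] is different. It advances at each edit operation, and the two strings do not determine the number of operations.

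The closest statistical results concern binomial noise. Recovering a law from thinned counts is studied in [9], and sharp bounds for a related problem are obtained from generating functions in [15]. For mixtures of binomials with $t$ trials, the Wasserstein error from $N$ samples is of order $1/\sqrt{t\log N}$ in a suitable range [17]. Our last deconvolution step follows these ideas. However, lower bounds for thinned counts do not apply to a learner who sees both strings and may choose the input.

To our knowledge, neither the resolution of a duration constraint nor the number of states needed to replace it has been determined. We settle both. In particular, we improve on the usual expansion into $\Theta(K)$ states, and show that the improvement is impossible with nonnegative transitions. The latter fact proves, for this constraint and even under approximation, the growth in size that [4] expects when a constraint is removed.

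Section 2 fixes the models. Section 3 describes the information that the strings lose, then derives the faster forward algorithm (Theorem 1) and the learning bounds (Theorems 2 and 3). Section 4 proves the lower bounds on the number of states (Theorem 4). Section 5 returns to the model of [4].

## 2 Definitions and Notations

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty symbol. An *edit matrix* $\delta_q$ has nonnegative entries and satisfies
$$\sum_{b\in\Sigma\cup\{\lambda\}}\delta_q(b|a)=1-\iota_q\quad(a\in\Sigma),\qquad\text{where }\iota_q=\sum_{b\in\Sigma}\delta_q(b|\lambda).$$

**Definition 1** *A (conditional) pair-HMM has finitely many states, an initial law $\pi$, a transition matrix $T$ and an edit matrix per state. In state $q$, it inserts $b$ with probability $\delta_q(b|\lambda)$. Otherwise it asks for an input letter. If none is left, it halts. If it reads $a$, it writes $b\in\Sigma\cup\{\lambda\}$ with probability $\delta_q(b|a)/(1-\iota_q)$. After each operation it moves according to $T$. It must halt almost surely on every input.*

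Thus $p(Y|X)=\sum_q\alpha_q(Y|X)(1-\iota_q)$, where $\alpha$ is the usual forward function. The halting factor, which comes from [12] and is not written in [4], makes $p(\cdot|X)$ sum to one. In a *weighted pair-HMM*, $\pi$ and $T$ have arbitrary complex entries and $p(Y|X)$ is defined by the same formula. The use of complex weights for durations goes back to Cox [5].

**Definition 2** *A duration CSM of order $K\ge2$ has two states $1,2$ and works as above, except for its transitions. After its $k$-th consecutive operation in state $q$, it changes state with probability $l_q(\min(k,K))$. It is bounded if $l_1(K)=l_2(K)=1$.*

A *sojourn* is a maximal sequence of operations in one state. In a bounded machine, the length of a sojourn in $q$ has an arbitrary law $f_q$ on $\{1,\dots,K\}$, called its *duration law*. Every duration CSM is equivalent to a pair-HMM with $2K$ states.

**Definition 3** *Two machines are $(n,\varepsilon)$-close if $\sum_Y|p(Y|X)-p'(Y|X)|\le\varepsilon$ whenever $|X|\le n$.*

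We fix the matrices $\delta_1,\delta_2$ of our duration CSMs and make two assumptions.

- **(A1)** $0<\iota_q<1/2$, and $\delta_q(b|a)>0$ for all $a\in\Sigma$, $b\in\Sigma\cup\{\lambda\}$.
- **(A2)** For some $a_0,a_1,b_0\in\Sigma$, we have $\Gamma(1)\ne\Gamma(2)$, where
$$\Gamma(q)=\frac{\delta_q(b_0|a_0)-\delta_q(b_0|a_1)}{|\Sigma|(1-\iota_q)}.$$

The positive constants $c,C$ may change from line to line. They, and all implied constants, depend only on $\delta_1,\delta_2$. We write $\hat f(\theta)=\sum_kf(k)e^{-ik\theta}$ and $s(\theta)=\sin^2(\theta/2)$, so that
$$|1-\rho+\rho e^{i\theta}|^2=1-4\rho(1-\rho)s(\theta).\tag{1}$$

## 3 Duration Constraints

### 3.1 General Framework

Fix a state and drop its index. Put $\nu(b)=\delta(b|\lambda)/\iota$, $d=\min_{a\in\Sigma}\delta(\lambda|a)$ and $r=\min_{a,b\in\Sigma}\delta(b|a)$. One operation can be performed by drawing one of four *instructions*, independently of the input:

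- $\mathsf I$, with probability $\iota$: insert a letter drawn from $\nu$.
- $\mathsf D$, with probability $d$: read a letter and write nothing.
- $\mathsf R$, with probability $r$: read a letter and write a letter drawn from $\nu$.
- $\mathsf O$, otherwise: read a letter $a$ and write $\lambda$ or $b\in\Sigma$, with probabilities proportional to $\delta(\lambda|a)-d$ and $\delta(b|a)-r\nu(b)$.

For a word $W$ of instructions, let $\mathrm{wt}(W)$ be the product of their probabilities. Let $\mathrm{red}(W)$ be obtained by replacing every factor $\mathsf{DI}$ by $\mathsf R$. The words $\mathsf{DI}$ and $\mathsf R$ have the same effect on every input, including an exhausted one. So $W$ matters only through its reduced word. For a summable complex function $f$ on the positive integers, define
$$\mu_f(V)=\sum_{W:\ \mathrm{red}(W)=V}f(|W|)\,\mathrm{wt}(W).$$
The map $f\mapsto\mu_f$ is linear, and $\|\mu_f\|_1\le\|f\|_1$. The next lemma shows that it almost annihilates high frequencies. Put
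$$\rho=\frac{d\iota}{r+d\iota},\qquad\kappa=\frac{r\rho(1-\rho)}8\le\frac r{32}.$$

**Lemma 1** *If $f$ is supported in $[B/2,3B]$, then $\|\mu_f\|_1\le12B\max_\theta|\hat f(\theta)|e^{-\kappa Bs(\theta)}$.*

**Proof.** Call the maximum $Q$. Let $V$ be a reduced word of length $\ell$ with $m$ letters $\mathsf R$. Its preimages are obtained by expanding any subset of these letters. Each expansion adds one to the length and multiplies the weight by $d\iota/r$. If $u(V)$ is the total weight of the preimages, it follows that
$$\mu_f(V)=u(V)\,\mathbb E f(\ell+\mathrm{Bin}(m,\rho)).$$
Since $m\le\ell$, this vanishes unless $B/4\le\ell\le3B$. By Fourier inversion and (1), the expectation has modulus at most $\max_\theta|\hat f(\theta)|e^{-2\rho(1-\rho)ms(\theta)}$. This is at most $Q$ if $m\ge r\ell/2$, and at most $e^{\kappa B}Q$ in all cases.

Consider now an infinite word of independent instructions. The sum of $u(V)$ over a set of reduced words is the expected number of prefixes whose reduction lies in that set. Extending a prefix increases its reduced length, except when an $\mathsf I$ follows a $\mathsf D$, and this cannot happen twice in a row. So at most two prefixes have reduced length $\ell$, and $\sum_{|V|=\ell}u(V)\le2$.

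These prefixes contain the first $\ell$ instructions. By Chernoff's bound, the words of length $\ell$ with $m<r\ell/2$ therefore have total $u$-weight at most
$$2\Pr(\mathrm{Bin}(\ell,r)<r\ell/2)\le2e^{-r\ell/8}\le2e^{-\kappa B}.$$
Each of the at most $3B$ values of $\ell$ thus contributes at most $4Q$. □

To pass from one sojourn to a whole run, we view the machine as a Markov chain of *blocks*. A block has an edit matrix and a length law on $\{1,\dots,K\}$. It draws a length and executes that many independent instructions. A bounded machine has one block per state. In general, three per state suffice: one for sojourns shorter than $K$, one for the first $K-1$ operations of the other sojourns, and a repeatable block of length one.

The value $p(Y|X)$ is then a sum over sequences of blocks and reduced words $V_1,\dots,V_j$, with halting inside $V_j$. Each term multiplies the probability of the block sequence, the corresponding factors $\mu_f(V_i)$, and the probability that $V_1\cdots V_j$ writes $Y$ on input $X$. This expression still defines a function $\tilde p$ when each length law $f$ is replaced by a summable complex function $\tilde f$.

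**Lemma 2** *If $\|\mu_{\tilde f-f}\|_1\le\eta\le1/(4(n+1))$ for every block, then $\sum_Y|\tilde p(Y|X)-p(Y|X)|\le4(n+1)\eta$ whenever $|X|\le n$.*

**Proof.** Each instruction asks for a letter with probability at least $1/2$. From any block and input position, the original machine therefore starts at most $G=2(n+1)$ blocks in expectation.

Expand each factor as $\mu_f+\mu_{\tilde f-f}$, and consider the terms with $j\ge1$ factors of the second kind. Each such factor has total absolute weight at most $\eta$. The possible sequences of non-halting original blocks just before it have total weight at most $G$. The continuations after the last such factor have total weight one. The error is thus at most $\sum_{j\ge1}(G\eta)^j\le2G\eta$. □

### 3.2 Computation of $p(Y|X)$

With $2K$ states, the forward algorithm spends $O(K)$ arithmetic operations per pair of positions. We reduce this cost by replacing each length law by a short sum of exponentials, a classical form of approximation [3]. Here the sum may be far from the law itself. Only their images under $\mu$ need to be close.

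**Lemma 3** *Let $B\ge L\ge2$ be integers, and let $f\ge0$ be supported in $[B,2B)$ with mass at most one. There is a function $\tilde f(k)=\sum_jv_jz_j^k$ with $O(\sqrt{BL})$ terms such that $\|\mu_{f-\tilde f}\|_1\le16Be^{-L}$. The $z_j$ do not depend on $f$, $|z_j|=e^{-L/B}$, and $|v_j|\le e^{CL}$.*

**Proof.** We first smooth $f$ with the maximally flat filter of Herrmann [8]. Let $m=\lfloor B/2\rfloor$, $j_0=\lceil L/\log(1+\kappa)\rceil$, and
$$H(\theta)=\sum_{j\le\min(j_0,m)}\binom mj s(\theta)^j(1-s(\theta))^{m-j}.$$
This is a trigonometric polynomial of degree at most $m$, with values in $[0,1]$. So $\hat g=\hat fH$ defines a function $g$ supported in $[B/2,5B/2)$, with $|g|\le1$. Markov's inequality gives
$$1-H=\Pr(\mathrm{Bin}(m,s)>j_0)\le(1+\kappa)^{-j_0}(1+\kappa s)^m\le e^{-L}e^{\kappa Bs}.$$
By Lemma 1, $\|\mu_{f-g}\|_1\le12Be^{-L}$.

Next let $\gamma=L/B\le1$ and $\theta_j=2\pi j/(3B)$, for integers $-3B/2<j\le3B/2$. Put
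$$g^\circ(k)=\frac1{3B}\sum_j\hat g(\theta_j+i\gamma)\,e^{(i\theta_j-\gamma)k}.$$
Discrete Fourier inversion, applied to $g(k)e^{\gamma k}$, shows that $g^\circ(k+3Bt)=g(k)e^{-3Lt}$ for $0\le k<3B$ and integers $t\ge0$. Hence $\|g^\circ-g\|_1\le3Be^{-L}$.

It remains to discard most terms. We have $|\hat f(\theta+i\gamma)|\le e^{2L}$. Replacing $\theta$ by $\theta+i\gamma$ adds $\sinh^2(\gamma/2)$ to both $|s|$ and $|1-s|$. Weighting the $j$-th term of $H$ by $2^{j_0-j}\ge1$ therefore gives
$$|H(\theta+i\gamma)|\le2^{j_0}\Big(1-\tfrac12s(\theta)+\tfrac32\sinh^2\tfrac\gamma2\Big)^m\le2^{j_0}e^{m\gamma^2-ms(\theta)/2}.$$
Since $m\gamma^2\le L$ and $s(\theta_j)\ge(2j/3B)^2$, we obtain $|\hat g(\theta_j+i\gamma)|\le e^{CL-cj^2/B}$. This is at most $e^{-L}$ for $|j|>C'\sqrt{BL}$. Let $\tilde f$ be $g^\circ$ without these terms. Then $\|\tilde f-g^\circ\|_1\le e^{-L}\sum_{k\ge1}e^{-\gamma k}\le Be^{-L}$. Adding the three errors completes the proof. □

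**Theorem 1** *Let $n\ge K$ and $0<\varepsilon<1$. Every duration CSM of order $K$ is $(n,\varepsilon)$-close to a weighted pair-HMM with*
$$M=O\Big(\min\big\{K,\sqrt{K\log(n/\varepsilon)}\big\}\Big)$$
*states, whose forward algorithm uses $O(M)$ arithmetic operations per pair of positions.*

**Proof.** Let $L=\lceil\log(128K(n+1)/\varepsilon)\rceil$. If $L>K$, use the exact machine with $2K$ states. Otherwise keep the values of each length law below $L$, and apply Lemma 3 to its restriction to $[B,2B)$ for each $B=L,2L,4L,\ldots\le K$. This uses $O(\sqrt{KL})$ exponentials. The error per block is at most $32Ke^{-L}\le\varepsilon/(4(n+1))$, so Lemma 2 gives the required accuracy.

A term $vz^k$ is realized by one state, with entry weight $vz/(1-z)$, loop weight $z$ and exit weight $1-z$. The values below $L$ are realized by a countdown chain, entered at level $k$ with weight $f(k)$. All these states carry the edit matrix of their block. Leaving the block after $k$ operations then has weight $\tilde f(k)$. Being in it at step $k$ has weight $\sum_{k'\ge k}\tilde f(k')$, which is the weight required when halting occurs at that step. So the machine computes $\tilde p$.

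Transitions inside blocks have at most one nonzero entry per row, and transitions from exits to entries form a matrix of rank at most six. A product by $T$ thus costs $O(M)$. □

By Markov's inequality, for every $X$ with $|X|\le n$, the computed value has relative error at most $\sqrt\varepsilon$ outside a set of outputs of probability at most $\sqrt\varepsilon$.

### 3.3 Learning the Duration Laws

In this subsection the machine is bounded, and the learner knows $K,\pi,\delta_1,\delta_2$. We first note that far fewer pairs than parameters suffice to predict well.

**Corollary 1** *Let the inputs follow a known law on strings of length at most $n$, where $n\ge K$. The law of $(X,Y)$ can be learned to expected $\ell^1$ error $O(\varepsilon)$ from $O(\varepsilon^{-2}\sqrt K\log^{3/2}(n/\varepsilon))$ pairs.*

**Proof.** In the previous proof, round the $v_j$ and the values $f(k)$, $k<L$, to a grid of mesh $e^{-3L}$. This changes $\tilde f$ by $O(K^2e^{-3L})=O(e^{-L})$ in $\ell^1$. By Lemma 2, two machines with the same rounded values are $(n,O(\varepsilon))$-close. There are $\exp(O(\sqrt KL^{3/2}))$ possible roundings. Choose one machine for each rounding that occurs. Among $\mathcal N$ candidates, the minimum distance estimate from $N$ samples has expected $\ell^1$ error at most three times the best error, plus $O(\sqrt{\log(2\mathcal N)/N})$ [6]. □

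Recovering the durations themselves is much harder. We use the Wasserstein distance $\mathcal W(f,f')=\sum_k|\sum_{j\le k}(f-f')(j)|$, which is the least mean displacement turning $f$ into $f'$.

**Definition 4** *$N(h)$ is the least number of pairs from which some learner, for every bounded machine, returns both duration laws to within $h$ in the distance $\mathcal W$ with probability at least $2/3$. The learner may choose its inputs adaptively, among strings of length at most $n$.*

**Theorem 2** *If $n\ge CK$ and $h$ is an integer with $1\le h\le c\sqrt{K/\log n}$, then*
$$e^{cK/h^2}\le N(h)\le e^{CK/h^2}.$$
*The upper bound is attained with uniformly random inputs of length $n$.*

In this range, $N$ pairs thus give a resolution of order $\sqrt{K/\log N}$. A small change to the constraint removes the obstacle. Say that a machine has the *letter clock* if only the operations that read an input letter are counted, and only they can be followed by a change of state. Its duration laws count input letters.

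**Theorem 3** *With the letter clock, $K^{O(1)}/\varepsilon^2$ pairs with uniform inputs of length $4K$ suffice to learn both duration laws to within $\varepsilon$ in $\ell^1$, with probability at least $2/3$.*

**Proof of the lower bound in Theorem 2.** Let $m=\lfloor K/2\rfloor$ and let $w$ be the law of $K-\mathrm{Bin}(m,1/2)$. It is supported in $[K/2,K]$, and $|\hat w(\theta)|\le e^{-Ks(\theta)/6}$. Put $h'=3h$. For $\beta\in\{0,1\}$, let $w_\beta$ be the restriction of $2h'w$ to the integers congruent to $\beta h'$ modulo $2h'$. Then
$$\hat w_\beta(\theta)=\sum_{j=0}^{2h'-1}(-1)^{\beta j}\,\hat w(\theta-\pi j/h').$$
Taking $\theta=0$ shows that each $w_\beta$ has mass $1+O(he^{-cK/h^2})$, which is positive in our range of $h$. Normalize $w_0,w_1$ to laws $f,f'$. Their supports are at distance at least $3h$, so $\mathcal W(f,f')\ge3h$.

The term $j=0$ cancels in $\hat w_0-\hat w_1$. For $j\neq0$, one of $\theta$ and $\theta-\pi j/h'$ is at distance at least $\pi/(2h')$ from $2\pi\mathbb Z$. Hence
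$$|\hat w(\theta-\pi j/h')|\,e^{-\kappa Ks(\theta)}\le e^{-cK/h^2}.$$
Lemma 1 with $B=K$, together with the bound on the masses, gives $\|\mu_{f-f'}\|_1\le CKhe^{-cK/h^2}$.

Take two machines with the same $f_2$, and with $f_1=f$ and $f_1=f'$ respectively. By Lemma 2 they are $(n,Cn^3e^{-cK/h^2})$-close. When $K/h^2$ is a large enough multiple of $\log n$, this error is at most $\frac13e^{-c'K/h^2}$. Couple the answers of the two machines query by query. After $N$ queries, the transcripts differ with probability at most $\frac N3e^{-c'K/h^2}$. No estimate is within $h$ of both $f$ and $f'$, so a successful learner requires this probability to be at least $1/3$. □

The upper bounds need two lemmas. Let $\sigma_t$ be the state in which the $t$-th input letter is read. The law of the sequence $\sigma$ does not depend on the letters, and we may regard it as infinite. The first lemma gives access to $\sigma$ without aligning the strings. Let $\Psi$ be the number of letters $b_0$ in $Y$, let $\chi=\mathbf 1_{a_0}-\mathbf 1_{a_1}$, and let $\chi_S=\prod_{t\in S}\chi(x_t)$.

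**Lemma 4** *Consider a pair-HMM, or a duration CSM with either clock. Define $\Gamma$ as in (A2) on every state that can read. Let $X$ be uniform in $\Sigma^n$, let $S\subseteq\{1,\dots,n\}$, and put $G_S=\mathbb E\prod_{t\in S}\Gamma(\sigma_t)$. Then, for $0<\xi\le1$,*
$$\mathbb E[\chi_S\Psi^{|S|}]=|S|!\,G_S,\qquad\left|\frac{\mathbb E[\chi_Se^{i\xi\Psi}]}{(e^{i\xi}-1)^{|S|}}-G_S\right|\le\mathbb E\min(2,\xi|Y|).$$

**Proof.** Condition on the states, on the insertions, and on the letters read and written at input positions outside $S$. Then $\Psi=\Psi_0+\sum_{t\in S}\psi_t$, where $\Psi_0$ is fixed and $\psi_t$ indicates that $x_t$ is rewritten into $b_0$. The pairs $(x_t,\psi_t)$ are independent, with $\mathbb E\chi(x_t)=0$ and $\mathbb E[\chi(x_t)\psi_t]=\Gamma(\sigma_t)$.

In the expansion of $\Psi^{|S|}$, only the monomials containing every $\psi_t$ contribute. This proves the identity. Similarly, $e^{i\xi\psi_t}=1+(e^{i\xi}-1)\psi_t$ shows that the quotient equals $\mathbb E[e^{i\xi\Psi_0}\prod_{t\in S}\Gamma(\sigma_t)]$. The inequality follows from $|\Gamma|\le1$ and $\Psi_0\le|Y|$. □

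The number of letters read during a sojourn in $q$ has generating polynomial
$$F_q(z)=\sum_{k=1}^Kf_q(k)\,(\iota_q+(1-\iota_q)z)^k.$$
When two machines are compared, $\Delta$ denotes the difference of corresponding quantities, and a prime refers to the second machine. The $\ell^1$ norm of a polynomial is that of its coefficients.

**Lemma 5** *Let $n\ge4K$. Suppose that two bounded machines give probabilities differing by at most $\zeta$ to every event that prescribes at most three of $\sigma_1,\dots,\sigma_n$. Then $\|\Delta F_q\|_1\le Cn^6(\zeta+e^{-cn})$. If they have the letter clock, then $\|\Delta f_q\|_1\le Cn^3\zeta$.*

**Proof.** Let $m=\lfloor n/2\rfloor>K$. For a power series, let $\|\cdot\|$ be the sum of the moduli of its first $m$ coefficients. This seminorm is submultiplicative.

*Runs.* The maximal constant runs of $\sigma$ form an alternating renewal process. Let $A_q$ be the generating function of the length of a run of $q$. Given that such a run starts at $t$, the probabilities of $\sigma_{t+j}=q$, $j\ge0$, have generating function $\Phi_q/(1-z)$, where
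$$\Phi_q=\frac{1-A_q}{1-A_1A_2}.$$
With probability at least $1/8$, each of the first three sojourns reads a letter. So for each $q$ there is $t\in[2,2K+1]$ with $\Pr(\sigma_{t-1}\ne q,\ \sigma_t=q)\ge1/(16K)$ in the first machine. Conditioning on this event shows that the first $m$ coefficients of $\Delta\Phi_q/(1-z)$ have modulus at most $32K\zeta$. Hence $\|\Delta\Phi_q\|\le Cn^2\zeta$.

The coefficients of $U_q=1/(1-A_q)$ are renewal probabilities, so they lie in $[0,1]$. Thus $\|U_q\|\le m$ and $\|1/\Phi_q\|\le2m$. From $A_1\Phi_2=1-\Phi_1$ we get
$$\Delta A_1=-(\Delta\Phi_1+A_1'\Delta\Phi_2)/\Phi_2,$$
and symmetrically for $A_2$. So $\|\Delta A_q\|\le Cn^3\zeta$. With the letter clock, runs are sojourns, and the proof is complete. Otherwise we note that $\|\Delta U_q\|=\|U_qU_q'\Delta A_q\|\le Cn^5\zeta$.

*Sojourns.* A sojourn in $q$ reads nothing with probability $e_q=F_q(0)<1/2$, and such sojourns merge runs. After a sojourn in state 1, the next sojourn that reads something is again in state 1 with probability $\omega_1=e_2(1-e_1)/(1-e_1e_2)$. Define $\omega_2$ symmetrically. With $\bar F_q=(F_q-e_q)/(1-e_q)$, we have $A_q=(1-\omega_q)\bar F_q/(1-\omega_q\bar F_q)$. This rearranges to
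$$U_q=\omega_q+\frac\beta{1-F_q},\qquad\beta=\frac{(1-e_1)(1-e_2)}{1-e_1e_2}\ge\frac14.$$
By (A1), the point $z_q=-\iota_q/(1-\iota_q)$ lies in the open unit disc. Since $F_q(z_q)=0$, we have $U_q(z_q)=(1-e_q)/(1-e_1e_2)$. Consequently
$$\beta=U_1(z_1)+U_2(z_2)-1,\qquad\frac1{1-F_q}=1+\frac{U_q-U_q(z_q)}\beta.$$
Now $|\Delta U_q(z_q)|\le\|\Delta U_q\|+\sum_{t\ge m}|z_q|^t\le C(n^5\zeta+e^{-cn})$. It follows that $\|\Delta\frac1{1-F_q}\|\le Cn^6(\zeta+e^{-cn})$. Multiplying by $(1-F_q)(1-F_q')$, of norm at most 4, gives $\Delta F_q$, whose degree is less than $m$. □

**Proof of Theorem 3 and of the upper bound in Theorem 2.** Use $N$ uniform inputs of length $n$. The number of insertions is dominated by a sum of $n+1$ geometric variables of parameter $1/2$, so $\mathbb E|Y|^6\le Cn^6$. By (A2), the indicator of $\sigma_t=q$ is an affine function of $\Gamma(\sigma_t)$. Lemma 4 therefore gives unbiased estimates of the $O(n^3)$ probabilities in Lemma 5, each with variance at most $Cn^6/N$.

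By Chebyshev's inequality, all these estimates are within $Cn^5/\sqrt N$ of the truth with probability at least $2/3$. Return duration laws that minimize the largest deviation from the estimates. Lemma 5 then applies to the true and returned machines with $\zeta\le Cn^5/\sqrt N$. This proves Theorem 3.

For Theorem 2, observe that $\Delta\hat f_q(\theta)=\Delta F_q(z)$ with $z=(e^{-i\theta}-\iota_q)/(1-\iota_q)$. Here $|z-1|\le2|\theta|$ and $|z|^2\le1+2\theta^2$. Since $\Delta F_q(1)=0$,
$$|\Delta\hat f_q(\theta)|\le2K|\theta|\,e^{K\theta^2}\|\Delta F_q\|_1.\tag{2}$$
The function $D(x)=\sum_{k\le x}\Delta f_q(k)$ is supported in $[0,K]$ and has Fourier transform $\Delta\hat f_q(\theta)/(i\theta)$. Rescaling the density proportional to $(\sin x/x)^4$ gives a density $J$ with $\int|x|J\le h/4$, whose Fourier transform vanishes for $|\theta|>C/h$. As $D$ has total variation at most 2, we have $\|D-D*J\|_1\le h/2$. Fourier inversion and (2) yield
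$$\mathcal W(f_q,f_q')=\int_0^K|D|\le\frac h2+K\|D*J\|_\infty\le\frac h2+CK^2e^{CK/h^2}n^6\Big(\frac{n^5}{\sqrt N}+e^{-cn}\Big).$$
Since $\log n=O(K/h^2)$, the last term is at most $1/2$ when $n\ge C'K$ and $N\ge e^{C'K/h^2}$, for $C'$ large enough. □

## 4 Expressiveness of Duration CSMs vs pair-HMMs

We now show that Theorem 1 is optimal and that it fails for ordinary pair-HMMs. Let $\mathcal C_K$ be the duration CSM that performs exactly $K$ operations in state 1 and then stays in state 2. In this machine, $\sigma_t=1$ exactly when $t\le\tau$, where $\tau\sim\mathrm{Bin}(K,1-\iota_1)$. The approximating machines below may use any edit matrices.

**Theorem 4** *Let $K\ge C$ and $0<\varepsilon\le K^{-12}$. Consider a machine with $M$ states that is $(K^2,\varepsilon)$-close to $\mathcal C_K$.*

1. *If it is a pair-HMM, then $M\ge cK$.*
2. *If it is a weighted pair-HMM, then $M\ge c\min\{K,\sqrt{K\log(1/\varepsilon)}\}$.*

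**Proof of 1.** We adapt the martingale argument of Aldous and Shepp [1] for phase-type laws. In the approximating machine, $\sigma$ is a homogeneous Markov chain. Put
$$g_t=\frac{\Gamma(\sigma_t)-\Gamma(2)}{\Gamma(1)-\Gamma(2)},$$
where 1 and 2 are the states of $\mathcal C_K$. Then $|g_t|\le C$.

Apply the inequality of Lemma 4 to both machines, with $n=K^2$, $\xi=K^{-4}$ and $|S|\le2$. The two expectations of $\chi_Se^{i\xi\Psi}$ differ by at most $\varepsilon$, and both right-hand sides are $O(\xi K^2+\varepsilon)$. So the values of $G_S$ differ by $O(K^{-2})$. For $t<t'\le K^2$, this gives
$$\mathbb Eg_t=\Pr(\tau\ge t)+O(K^{-2}),\qquad\mathbb Eg_tg_{t'}=\Pr(\tau\ge t')+O(K^{-2}).\tag{3}$$

Let $\varrho=1-1/K$ and $Z=\sum_{t\ge1}\varrho^tg_t$. The terms with $t\ge K^2$ sum to $O(1)$. For the others, (3) controls the covariances, and the diagonal terms contribute $O(K)$. Moreover $\mathrm{Var}(\sum_{t\le\tau}\varrho^t)\le\mathrm{Var}\,\tau\le K$. Therefore $\mathrm{Var}\,Z=O(K)$.

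Let $\mathbb E_t$ denote expectation given $\sigma_1,\dots,\sigma_t$. Define a function $\phi$ of the state by $\phi(\sigma_t)=\mathbb E_t\sum_{j\ge0}\varrho^jg_{t+j}$. Then $|\phi|\le CK$, and
$$\phi(\sigma_t)=g_t+\varrho\,\mathbb E_t\phi(\sigma_{t+1}),\qquad\mathbb E_{t+1}Z-\mathbb E_tZ=\varrho^{t+1}\big(\phi(\sigma_{t+1})-\mathbb E_t\phi(\sigma_{t+1})\big).$$
The first identity gives $\mathbb E_t\phi(\sigma_{t+1})=\phi(\sigma_t)+O(1)$. In the second, $\varrho^{t+1}\ge1/8$ for $t\le K$. By orthogonality of martingale differences,
$$\mathbb E\sum_{t=1}^K\big(\phi(\sigma_{t+1})-\phi(\sigma_t)\big)^2\le C(\mathrm{Var}\,Z+K)=O(K).$$

Erasing the loops of $\sigma_1,\dots,\sigma_{K+1}$ leaves a path with the same ends and fewer than $M$ steps. The Cauchy–Schwarz inequality along this path gives $\mathbb E(\phi(\sigma_1)-\phi(\sigma_{K+1}))^2\le CMK$. But (3) gives $\mathbb E\phi(\sigma_1)\ge\mathbb E\tau/8-O(1)\ge cK$ and $\mathbb E\phi(\sigma_{K+1})=O(1)$. So $cK^2\le CMK$. □

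**Proof of 2.** Let $\tilde p$ be the function computed by the weighted machine, and let $\xi=\sqrt\varepsilon$. For $1\le t\le2K$ and $X$ uniform in $\Sigma^t$, put
$$u_w(t)=\frac1{e^{i\xi}-1}\,\mathbb E_X\Big[\chi(x_t)\sum_Y\tilde p(Y|X)\,e^{i\xi\Psi}w^{|Y|}\Big].$$
For small $|w|$, the insertions can be summed as convergent geometric series of matrices. This gives $u_w(t)=vP^{t-1}v'$ for vectors $v,v'$ and an $M\times M$ matrix $P$. Every Hankel matrix of $u_w$ then has rank at most $M$. Since $\sum_Y|\tilde p(Y|X)|\le1+\varepsilon$, its minors are analytic for $|w|<1$ and continuous for $|w|\le1$. So the rank bound also holds at $w=1$.

By closeness and Lemma 4 applied to $\mathcal C_K$,
$$u_1(t)=\Gamma(2)+(\Gamma(1)-\Gamma(2))\Pr(\tau\ge t)+O(K\sqrt\varepsilon).$$
Let $m=\lfloor K/4\rfloor$, and let $\mathbf H$ have entries $\Pr(\tau=k+j)$ for $1\le k\le K$ and $1\le j\le m$. Taking differences in $t$ shows that $\mathbf H$ is within $O(K^2\sqrt\varepsilon)=O(\varepsilon^{1/3})$, in operator norm, of a matrix of rank at most $2M$.

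Put $R=2M+1$. We may assume $R\le m/2$, since otherwise $M\ge cK$. The kernel of the low-rank matrix contains a unit vector $x$ in the span of the vectors $(\sin\frac{\pi lj}{m+1})_{j\le m}$, $1\le l\le R$. Thus $\|\mathbf Hx\|_2=O(\varepsilon^{1/3})$.

These sine vectors are eigenvectors of the discrete Dirichlet Laplacian. With $x$ extended by zero, this gives
$$\frac1{2\pi}\int_{-\pi}^{\pi}s(\theta)|\hat x(\theta)|^2d\theta=\frac14\sum_j|x_{j+1}-x_j|^2\le\sin^2\frac{\pi R}{2(m+1)}.$$
Define $y_k=\sum_j\Pr(\tau=k+j)x_j$ for all $k\in\mathbb Z$. By Parseval's identity, (1) and Jensen's inequality,
$$\|y\|_2^2\ge\frac1{2\pi}\int_{-\pi}^{\pi}(1-s(\theta))^K|\hat x(\theta)|^2d\theta\ge\cos^{2K}\frac{\pi R}{2(m+1)}\ge e^{-CR^2/K}.$$
The coordinates of $y$ with $1\le k\le K$ form $\mathbf Hx$, and those with $k>K$ vanish. Those with $k\le0$ have norm at most $\Pr(\tau\le K/4)\le e^{-K/8}$, by the inequalities of Young and Hoeffding. Hence $e^{-CR^2/K}\le e^{-K/8}+C\varepsilon^{1/3}$, which gives $R^2\ge cK\min\{K,\log(1/\varepsilon)\}$. □

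For $n=K^2$ and $\varepsilon=K^{-12}$, the optimal sizes for $\mathcal C_K$ are therefore $\Theta(K)$ with probabilities and $\Theta(\sqrt{K\log K})$ with complex weights.

## 5 Back to the Binding Site Model

The matrices learned in [4] satisfy our assumptions. Their insertion probabilities are $0.031$ (*match*) and $0.008$ (*mismatch*), and all deletion and substitution entries are positive. With $a_0=b_0=\texttt a$ and $a_1=\texttt c$, the two values of $\Gamma$ have opposite signs.

Our bounds are asymptotic in $K$, and they do not invalidate the curves reported for $K=30$. In the *match* state, a deletion followed by an insertion has probability below $0.002$, so most sojourns contain none. The results concern extensions to long segments or to more divergent sequences. There, a good fit is weak evidence for the fine shape of the curves. Corollary 1 gives a good fit from about $\sqrt K$ pairs, up to logarithmic factors, while laws with disjoint supports can remain indistinguishable from exponentially many.

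The lower bound of Theorem 2 holds all the more when the edit matrices are unknown. The upper bounds of Section 3.3 assume known matrices, and they bound the number of pairs, not the running time of the learner.

## 6 Conclusion

We have determined what pairs of strings reveal about a constraint that counts edit operations. Its $K$ tests are visible at resolution $\sqrt{K/\log N}$. They can be replaced by about $\sqrt K$ weighted states, but in general not by $o(K)$ probabilistic ones. Unlike impossibility results based on sequence lengths alone [7], the learning bound holds with full access to both strings. When durations are meant to be interpreted, Theorem 3 suggests counting input letters. Two questions remain: the exact dependence of the exponent in Theorem 2 on the edit matrices, and the recovery of the durations when these matrices are learned at the same time.
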